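# Branched transport as the vanishing material limit of nonlocal two-material design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal placement of a small amount of a good conductor in a poor one, when heat obeys a nonlocal diffusion law of order $2s$ with harmonically averaged conductivities. If intermediate conductivities are allowed, this problem and its vanishing material limit are convex. We show that with only two materials, and $n+2s>3$, the limit is the nonconvex branched transport problem with exponent $(n-1)/(n-s)$. We obtain the exact asymptotics of the optimal value and prove that fluxes and material concentrate on optimal networks. The horizon may be fixed or may tend to zero, and no penalization is imposed on the designs.

**Keywords:** Optimal design · nonlocal diffusion · Kelvin principle · branched transport

**MSC classification:** 49J45, 49Q10, 49Q20, 80M50

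## 1 Introduction

In nonlocal models of continua, such as peridynamics [20], heat or force is exchanged along bonds joining points at a distance smaller than a given horizon. In a heterogeneous body the two ends of a bond may lie in different materials, whose properties must then be averaged. A natural choice is the harmonic mean, which puts the two half-bonds in series.

A basic problem of optimal design is to distribute two conductors, with a limited amount of the better one, so as to minimize the dissipated energy. In the local theory one may admit all intermediate conductivities without changing the optimal value, since they are realized by laminates parallel to the flux [1]. The resulting problem is convex. When the amount of conductor vanishes it leads to Monge–Kantorovich transport [8], in which the cost is proportional to the flux and nothing is gained by merging two streams.

Nonlocal versions of the convex problem were studied by Andrés and Muñoz [4] for arithmetic averaging, and by Evgrafov and Bellido for geometric [12] and harmonic [13] averaging. The paper [13] introduces the nonlocal Kelvin principle and the flux recovery operator, and proves convergence to the local problem for vanishing horizons. The works closest to ours are [14], where the vanishing material limit of this model is shown to be a basis pursuit problem, and [11], where each bond is designed independently and the Monge–Kantorovich problem is recovered in a joint limit. Both limits are convex.

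We ask what becomes of the model of [13] in the vanishing material limit when the designer really has only two materials. Under harmonic averaging a bond conducts well only if both of its ends lie in the good conductor. A wire thinner than the horizon therefore loses bonds, and one wire conducts better than two distant wires of half the cross-section. For a kernel of order $2s$ with $n+2s>3$, the conductance scales as the power $p=(n+1-2s)/(n-1)>1$ of the cross-section. Theorem 6.4 shows that this effect determines the limit. For a volume $V$ of conductor and high contrast, the optimal value satisfies
$$
d^*\sim \frac{(b^*)^{2/\alpha}}{2K^*c_\delta V^{p}},\qquad \alpha=\frac{n-1}{n-s}.
$$
Here $b^*$ is the least branched transport cost, with exponent $\alpha$, of carrying the heat source out of the domain, $K^*$ is given by a cell problem, and $c_\delta$ normalizes the kernel. Nearly optimal designs concentrate on optimal networks. For $n\ge3$, varying $s\in(0,1)$ produces exactly the exponents $1-1/n<\alpha<1$ for which diffuse sources have finite cost.

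Branched transport goes back to Gilbert [15] and Xia [21]; see [5]. It is known to arise from superlinear conductance laws on discrete networks [7], from phase-field functionals designed to approximate it [19, 18], and in another form from the Ginzburg–Landau model [10]. The anomalous scaling of fractional energies on thin films of prescribed shape is analysed in [9]. Our designs are arbitrary measurable sets, and heat may jump between their components or leak through the poor conductor. The main new ingredients are an $L^1$ estimate showing that such jumps carry little flux, and a comparison of arbitrary designs with periodic wires.

Section 2 states the design problem and its limit, and section 3 treats the cell problem. Section 4 proves the upper estimate. Sections 5 and 6 prove compactness and the lower estimate, and end with the convergence theorem.

## 2 Nonlocal two-material design problem and its limit

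Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain, let $0\ne f\in L^2(\Omega)$ be extended by zero, and put $\ell(v)=\int fv$. For $0<\delta\le\bar\delta$ let $\Omega_\delta=\Omega+B(0,\delta)$. We fix
$$
0<s<1,\qquad n+2s>3 .
$$
The second condition is a restriction only for $n=2$. The kernel is
$$
\omega_\delta^2(z)=c_\delta\,\rho(z)\,\varpi(|z|/\delta),\qquad \rho(z)=|z|^{-n-2s},
$$
where $\varpi:[0,\infty)\to[0,1]$ is nonincreasing, $\varpi(0+)=1$, and $\varpi=0$ on $[1,\infty)$. The constant $c_\delta=c_1\delta^{2s-2}$ is fixed by $\int|z|^2\omega_\delta^2=n$, as in [13].

A pair $(x,y)$ is called a bond. We write $[v]=v(x)-v(y)$ and $\mathcal G_\delta v=[v]\,\omega_\delta$, with kernels evaluated at $x-y$. Integrals without a domain are over the whole space. The state space $\mathbb U_{\delta,0}$ consists of the functions in $H^s(\mathbb R^n)$ vanishing outside $\Omega$. On it $\|\mathcal G_\delta v\|_{L^2}$ is an equivalent norm, and $C_c^\infty(\Omega)$ is dense [17, Theorem 3.29]. The set $\mathbb Q_\delta(f)$ consists of the two-point fluxes $\ddot q\in L^2(\Omega_\delta\times\Omega_\delta)$ such that $-\iint\ddot q\,\mathcal G_\delta v=\ell(v)$ for all $v\in\mathbb U_{\delta,0}$.

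A design is a measurable set $E\subset\Omega_\delta$. The conductivity $\kappa$ equals $1$ on $E$ and $\varepsilon\in(0,1)$ elsewhere, and $\ddot\kappa(x,y)$ is the harmonic mean of $\kappa(x)$ and $\kappa(y)$. Thus
$$
\ddot\kappa=1\ \text{ on }E\times E,\qquad \varepsilon\le\ddot\kappa\le2\varepsilon\ \text{ elsewhere}. \tag{2.1}
$$
The nonlocal Kelvin and Dirichlet principles [13, Section 4] read
$$
d(E)=\min_{\ddot q\in\mathbb Q_\delta(f)}\frac12\iint\ddot\kappa^{-1}\ddot q^2=\max_{u\in\mathbb U_{\delta,0}}\Big\{\ell(u)-\frac12\iint\ddot\kappa|\mathcal G_\delta u|^2\Big\},
$$
and the optimizers satisfy $\ddot q=-\ddot\kappa\,\mathcal G_\delta u$. Our problem is
$$
d^*=\inf\{d(E): E\subset\Omega_\delta,\ |E|\le V\}. \tag{2.2}
$$
As in [14], material in $\Omega_\delta\setminus\Omega$ counts towards the budget. We put
$$
w=V^{\frac1{n-1}},\qquad p=\frac{n+1-2s}{n-1},\qquad \alpha=\frac2{1+p}=\frac{n-1}{n-s},\qquad \Lambda=c_\delta V^p .
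$$
Unless stated otherwise, limits are taken along a sequence of triples $(V,\delta,\varepsilon)$ with
$$
w/\delta\to0,\qquad \varepsilon/\Lambda\to0. \tag{2.3}
$$
This includes a fixed horizon. Note that $V^p=w^{n+1-2s}$ and $\Lambda=c_1V(w/\delta)^{2-2s}$. In particular $w\to0$ and $\varepsilon/w\to0$.

A *mass flux* is a compactly supported finite $\mathbb R^n$-valued measure $\sigma$ on $\mathbb R^n$ whose divergence is a finite measure. It is *rectifiable* if $\sigma=\vartheta\tau\,\mathcal H^1|_\Sigma$, where $\Sigma$ is countably $1$-rectifiable, $\tau$ is a unit tangent, and $\vartheta>0$. In this case $M_\alpha(\sigma)=\int_\Sigma\vartheta^\alpha\,d\mathcal H^1$, and otherwise $M_\alpha(\sigma)=\infty$. It is *polyhedral* if it is a finite sum of oriented segments with constant multiplicities. The limiting problem is
$$
b^*=\inf\{M_\alpha(\sigma):\sigma\text{ is a mass flux},\ \operatorname{div}\sigma=f\text{ in }\Omega\}. \tag{2.4}
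$$
We use the following known facts. The first applies because $\alpha>1-1/n$.

**Proposition 2.1.** *Let $Q_0$ be a closed cube.*

1. *Every signed measure on $Q_0$ of total mass zero is the divergence of a mass flux with finite $M_\alpha$. If such measures are finitely supported and tend to zero weakly\*, they are divergences of polyhedral fluxes with $M_\alpha\to0$* [21], [5, Chapter 6].
2. *If $\sigma$ is a mass flux in $Q_0$ with $M_\alpha(\sigma)<\infty$, there are polyhedral $P_k$ in $Q_0$ with $\operatorname{div}P_k\overset{*}{\rightharpoonup}\operatorname{div}\sigma$ and $M_\alpha(P_k)\to M_\alpha(\sigma)$* [16, Theorem 5].
3. *A mass flux concentrated on a Borel set of $\sigma$-finite $\mathcal H^1$ measure is rectifiable* [3, Theorem 8.7].

In particular, $b^*<\infty$.

## 3 Periodic wires and their conductance

For a density $\theta:\mathbb R^n\to[0,1]$ let
$$
\mathcal E_\theta(v)=\iint\theta(x)\theta(y)[v]^2\rho .
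$$
We write $\mathcal E_S$ when $\theta=\mathbf 1_S$, and $\mathcal E^r_\theta$ when only bonds shorter than $r$ are counted. The mean of $v$ over $S$ is $\langle v\rangle_S$, and its mean over $B(x,r)$ is $\langle v\rangle_{x,r}$. Bounding $\rho$ from below gives the Poincaré inequality
$$
\int_S|v-\langle v\rangle_S|^2\le|S|^{-1}(\operatorname{diam}S)^{n+2s}\,\mathcal E_S(v). \tag{3.1}
$$
If $Z$ is the $r$-neighbourhood of a segment $[a,b]$ of length at least $r$, then (3.1), applied along a chain of overlapping balls, yields
$$
|\langle v\rangle_{a,r}-\langle v\rangle_{b,r}|^2\le C|a-b|\,r^{2s-n-1}\,\mathcal E_Z^{3r}(v). \tag{3.2}
$$
We also use the product rule
$$
[\zeta v]=\min\{\zeta(x),\zeta(y)\}\,[v]+v(\bar x)[\zeta], \tag{3.3}
$$
where $\bar x$ is the end of the bond at which $\zeta$ is larger.

A *wire* of period $L$ is a nonzero density which is $L$-periodic in $x_1$ and vanishes outside some circular cylinder around the $x_1$-axis. Its cross-section and conductance are
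$$
A(\theta)=\frac1L\int_{0<x_1<L}\theta,\qquad K(\theta)=\inf_\Psi\frac1L\int_{0<x_1<L}\int_{\mathbb R^n}\theta(x)\theta(y)[\Psi]^2\rho\,dy\,dx,
$$
where $\Psi$ ranges over Lipschitz functions with $\Psi(x+Le_1)=\Psi(x)+L$. Dilation by $r$ multiplies $A$ by $r^{n-1}$ and $K$ by $r^{n+1-2s}$. The cell problem is
$$
K^*=K^*(n,s)=\sup\{K(\theta)/A(\theta)^p:\theta\text{ is a wire of any period}\}.
$$

**Proposition 3.1.** $0<K^*<\infty$.

*Proof.* For a solid cylinder, the means of an admissible $\Psi$ over two consecutive periods differ by $L$. Hence $K>0$ by (3.1).

Now let $A(\theta)=1$. Let $G\subset\mathbb R$ be the set where the maximal function of $t\mapsto\int_{\mathbb R^{n-1}}\theta(t,\cdot)$ is at most $C_0$. By the weak $(1,1)$ inequality, for a suitable absolute $C_0$ this set occupies at least half of each period. Take an admissible $\Psi=\Psi(x_1)$ whose derivative is a multiple of $\mathbf 1_G$. Then $|[\Psi]|\le2|x-y|$, and $[\Psi]=0$ unless a point of $G$ lies between $x_1$ and $y_1$. Consequently, for every $x$ and $r$,
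$$
\int_{B(x,r)\cap\{[\Psi]\ne0\}}\theta(y)\,dy\le C\min\{r^n,r\}.
$$
Summing over dyadic shells gives $K(\theta)\le C\sum_{r\in2^{\mathbb Z}}r^{2-n-2s}\min\{r^n,r\}$. The sum is finite because $s<1$ and $n+2s>3$. ∎

**Proposition 3.2.** *For each $\eta>0$ there are a wire $\theta$ with $A(\theta)=1$ and constants $R,C$ such that, for all $T\ge2R$ and $v\in C_c^\infty(\mathbb R^n)$,*
$$
|\langle v\rangle_{0,1}-\langle v\rangle_{Te_1,1}|\le\Big(\frac{(1+\eta)T}{K^*}\mathcal E^R_{\theta_T}(v)\Big)^{1/2}+C\,\mathcal E_{B(0,R)}(v)^{1/2}+C\,\mathcal E_{B(Te_1,R)}(v)^{1/2},
$$
*where $\theta_T=\theta\mathbf 1_{\{0<x_1<T\}}$.*

*Proof.* Take a nearly optimal wire, replace it by its maximum with a small positive constant on its cylinder $Z$, and dilate. Since $K$ is monotone in $\theta$, we obtain $A(\theta)=1$, $K(\theta)>K^*/(1+\eta)$ and $\inf_Z\theta>0$.

Let $K_r$ be the conductance computed with bonds shorter than $r$, where $r$ exceeds the diameter of one period of $Z$. Suppose that $\Psi$ has truncated energy at most $K(\theta)+1$. By (3.1), after adding a constant, the periodic function $\Psi-x_1$ is bounded in $L^2$ on one period of $Z$, independently of $r$. The omitted bonds therefore contribute at most $Cr^{3-n-2s}$. Hence $K_r\to K(\theta)$ as $r\to\infty$, and we fix $r$ with $K_r\ge K^*/(1+\eta)$.

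Let $v_0,v_1$ be the two means, and assume $\Delta=v_1-v_0\ne0$. Using cutoffs in $x_1$, form $\tilde v$ equal to $v_0$ for $x_1\le0$, to $v$ for $1\le x_1\le T-1$, and to $v_1$ for $x_1\ge T$. The function
$$
\Psi(x)=\frac L\Delta\sum_{k\in\mathbb Z}\big(\tilde v(x+kLe_1)-\tilde v(kLe_1)\big)
$$
is admissible. Minkowski's inequality gives
$$
|\Delta|\le\Big(\frac L{K_r}\Big)^{1/2}\sum_kI_k^{1/2},\qquad I_k=\int_{kL<x_1<(k+1)L}\int_{B(x,r)}\theta(x)\theta(y)[\tilde v]^2\rho .
$$
At most $T/L$ periods lie in $\{r+1<x_1<T-r-1\}$, and they contribute at most $(T/L)^{1/2}\mathcal E^r_{\theta_T}(v)^{1/2}$ to the sum. The other nonzero terms are bounded in number. For large $R$, each involves only points in one of the two end balls. By (3.3) and (3.1) it is bounded by a constant times the energy of $v$ in that ball. ∎

## 4 Networks of wires and an upper estimate

Densities may be used as competitors, owing to the weak\* continuity observed in [4] and [12, Theorem 3 and Lemma 5].

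**Proposition 4.1.** *Fix $V,\delta,\varepsilon$. Suppose that a density $\theta$ satisfies $\int\theta\le V$ and*
$$
\ell(v)^2\le N\iint\theta(x)\theta(y)|\mathcal G_\delta v|^2\qquad\text{for all }v\in C_c^\infty(\Omega).
$$
*Then $d^*\le N/2$.*

*Proof.* The hypothesis extends to $\mathbb U_{\delta,0}$, and we may assume that $\theta=0$ outside $\Omega_\delta$. Choose designs with $|E_k|=\int\theta$ and $\mathbf 1_{E_k}\overset{*}{\rightharpoonup}\theta$. Then $\mathbf 1_{E_k\times E_k}\overset{*}{\rightharpoonup}\theta(x)\theta(y)$. Since $\varepsilon>0$, the states $u_k$ are bounded in $H^s$, and a subsequence converges in $L^2$ to some $u\in\mathbb U_{\delta,0}$. On $\{|x-y|>t\}$ we have $|\mathcal G_\delta u_k|^2\to|\mathcal G_\delta u|^2$ in $L^1$. Letting $k\to\infty$ and then $t\to0$, we get
$$
d^*\le\limsup_k d(E_k)\le\ell(u)-\frac12\iint\theta(x)\theta(y)|\mathcal G_\delta u|^2\le\frac N2 .\qquad∎
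$$

**Proposition 4.2.** $\limsup\Lambda d^*\le(b^*)^{2/\alpha}/(2K^*)$.

*Proof.* Fix $\eta\in(0,1)$ and a competitor $\sigma$ in (2.4) with $M_\alpha(\sigma)<b^*+\eta$. Let the cube $Q_0$ contain $\overline\Omega$ and $\operatorname{supp}\sigma$ in its interior. Let $\mathcal Q_k$ be its dyadic subcubes of generation $k$, with centres $x_Q$, and put $f_Q=\int_Qf$.

The density $\theta$ will be the maximum of the densities introduced below. All bonds used have length at most $C_0w$, with $C_0$ independent of $V$. For $v\in C_c^\infty(\Omega)$ we write $\mathcal E=\mathcal E_\theta^{C_0w}(v)$.

*Collecting the source.* We use the dyadic tree of [21]. Put $\beta=s/(n+1-2s)$ and $t_k=2^{-k(1+\beta)}w$. For $k>m$ and $Q\in\mathcal Q_k$, fill with material the $t_{k-1}$-neighbourhood of the segment from $x_Q$ to the centre of the parent of $Q$. The tubes of generation $k$ have bounded overlap and total volume at most $CV2^{-k\beta(n-1)}$.

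The sums $S_k=\sum_{Q\in\mathcal Q_k}f_Q\langle v\rangle_{x_Q,t_k}$ tend to $\ell(v)$. Since $\sum_{\mathcal Q_k}f_Q^2\le C2^{-kn}$, inequalities (3.1) and (3.2) give
$$
|S_k-S_{k-1}|^2\le C2^{-kn}2^{-k}t_k^{2s-n-1}\mathcal E=C2^{-ks}V^{-p}\mathcal E .
$$
Thus, for all sufficiently large $m$, the tubes have total volume at most $\eta V/4$ and
$$
|\ell(v)-S_m|\le\eta\,(V^{-p}\mathcal E)^{1/2}. \tag{4.1}
$$

*The main network.* The measure $\operatorname{div}\sigma-f$ is concentrated outside $\Omega$. As $\Omega$ is Lipschitz, it is the weak\* limit of finitely supported measures $\nu_m$ in $Q_0\setminus\overline\Omega$ with the same total mass. By Proposition 2.1(1,2) and subadditivity of $M_\alpha$, for large $m$ there is a polyhedral $P$ with
$$
\operatorname{div}P=\sum_{Q\in\mathcal Q_m}f_Q\boldsymbol\delta_{x_Q}+\nu_m,\qquad M_\alpha(P)<b^*+\eta,
$$
where $\boldsymbol\delta_x$ is the Dirac mass. Fix such an $m$. Write $P$ as a sum of oriented segments $[a_i,b_i]$ meeting only at endpoints, with lengths $L_i$ and multiplicities $\vartheta_i>0$. For small $w$, the means of $v$ of radius $t_m$ vanish at the atoms of $\nu_m$. Hence
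$$
S_m=\sum_i\vartheta_i\big(\langle v\rangle_{a_i,t_m}-\langle v\rangle_{b_i,t_m}\big).
$$

Set $M=(1+\eta)(b^*+\eta)$. Along $[a_i,b_i]$ place the wire of Proposition 3.2, dilated to have cross-section $A_i=V\vartheta_i^\alpha/M$. Stop it at distance $C_1w$ from the endpoints, with $C_1$ so large that different wires are disjoint for small $w$. Around each vertex fill a ball of radius $C_2w\ge t_m$ containing the adjacent end balls from Proposition 3.2. For small $V$,
$$
\int\theta\le\frac V{1+\eta}+\frac{\eta V}4+O(w^n)\le V .
$$

By (3.1), the end terms and the changes of averaging ball near the vertices are bounded by $C(w^{2s-n}\mathcal E)^{1/2}=C(wV^{-p}\mathcal E)^{1/2}$. Since the wires are disjoint and $2-p\alpha=\alpha$, Proposition 3.2 and the Cauchy–Schwarz inequality give
$$
|S_m|\le\Big(\frac{1+\eta}{K^*}\sum_i\frac{\vartheta_i^2L_i}{A_i^p}\,\mathcal E\Big)^{1/2}+C(wV^{-p}\mathcal E)^{1/2}\le\Big(\sqrt{M^{1+p}/K^*}+o(1)\Big)(V^{-p}\mathcal E)^{1/2}.
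$$
Finally, $w/\delta\to0$ implies $c_\delta\mathcal E\le(1+o(1))\iint\theta(x)\theta(y)|\mathcal G_\delta v|^2$. All estimates are uniform in $v$. Together with (4.1) and Proposition 4.1 they yield
$$
\limsup2\Lambda d^*\le\Big(\sqrt{M^{1+p}/K^*}+\eta\Big)^2 .
$$
It remains to let $\eta\to0$. ∎

## 5 Flux recovery operator and compactness

From now on we consider designs with $|E|\le V$ and $\Lambda d(E)\le C$, with states $u$ and fluxes $\ddot q$. Put
$$
j=-\ddot q\,\omega_\delta=\ddot\kappa[u]\omega_\delta^2,\qquad j_0=j\,\mathbf 1_{(E\times E)^c},\qquad g(x)=\mathbf 1_E(x)\int_E\frac{j^2}{\rho}\,dy .
$$
The recovered flux of [13, Section 5] is
$$
R_\delta\ddot q(x)=\int(x-y)\,\ddot q\,\omega_\delta\,dy=\int(y-x)\,j\,dy .
$$
From $\iint\ddot\kappa[u]^2\omega_\delta^2=2d(E)$, $\omega_\delta^2\le c_\delta\rho$ and (2.1), we obtain
$$
V^p\!\int g\le2\Lambda d(E),\qquad\iint\frac{j_0^2}{\omega_\delta^2}\le4\varepsilon d(E)\to0,\qquad w^{n-2s}\!\iint\frac{j_0^2}{\rho}\le\frac{4\varepsilon}w\Lambda d(E)\to0. \tag{5.1}
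$$

To bound the flux in $L^1$ we use the state equation as well as the energy. We test it with truncations, as is customary for equations with $L^1$ data [6]. For $R\ge1$, let $\mathcal B_R$ be the set of bonds which are longer than $Rw$ or do not belong to $E\times E$.

**Proposition 5.1.** *With $\gamma=(n+2s-3)/3$ and $C$ independent of $R$,*
$$
\iint|j|\,|x-y|\le C,\qquad\limsup\iint_{\mathcal B_R}|j|\,|x-y|\le CR^{-\gamma}.
$$
*In particular, $\iint|j|\,|x-y|^2\to0$.*

*Proof.* By Cauchy–Schwarz and (5.1), the bonds outside $E\times E$ contribute at most $(4\varepsilon d(E)\,n|\Omega_\delta|)^{1/2}\to0$. The bonds in $E\times E$ of length at most $w$ contribute at most $C(Vw^{2-2s}\int g)^{1/2}\le C$. By dyadic summation it suffices to prove that, for $w\le r\le\delta$,
$$
\iint_{(E\times E)\cap\{r<|x-y|\le2r\}}|j|\,|x-y|\le C(w/r)^\gamma. \tag{5.2}
$$

Let $k_r=c_\delta r^{-n-2s}$, and fix $c_0\in(0,1)$ with $\varpi(c_0)\ge1/2$. Tile $\mathbb R^n$ by cubes of diameter $c_0r$. Then $\omega_\delta^2\ge k_r/2$ for bonds within one cube. Take two cubes with $m=|E\cap Q|\le m'=|E\cap Q'|$. Let $\pi$ be the measure $\omega_\delta^2\,dx\,dy$, restricted to the bonds in $(E\cap Q)\times(E\cap Q')$ of length in $(r,2r]$. Its mass is at most $G=k_rmm'$.

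Let $c$ be a median of $u$ on $E\cap Q'$, let $t>0$, and let $T$ be the truncation to $[c-2t,c+2t]$. Testing the state equation with $T(u)-T(0)$ gives
$$
\iint_{E\times E}[T(u)]^2\omega_\delta^2\le\iint j\,[T(u)]\le4t\|f\|_{L^1}. \tag{5.3}
$$
Put $Y=\{y\in E\cap Q':|u(y)-c|>t\}$. If $y\in Y$, then $|[T(u)]|\ge t$ for at least half of the points $x\in E\cap Q'$. Thus (5.3) yields $k_rm'|Y|\le C/t$, and so $\pi(Q\times Y)\le k_rm|Y|\le C/t$. If $y\in(E\cap Q')\setminus Y$ and $|[u]|>t$, then again $|[T(u)]|\ge t$. A second use of (5.3) shows that
$$
\pi(\{|[u]|>t\})\le C/t .
$$
With $B=\int[u]^2d\pi$, it follows that
$$
\int|[u]|\,d\pi\le\int_0^\infty\min\{G,\,C/t,\,B/t^2\}\,dt\le\int_0^\infty\min\{(CG/t)^{1/2},\,B/t^2\}\,dt\le C(GB)^{1/3}.
$$
Each cube interacts with a bounded number of others. Summing over pairs with Hölder's inequality, we bound the left side of (5.2) by
$$
Cr\big(k_rV^2d(E)\big)^{1/3}\le C\big(r^{3-n-2s}V^{2-p}\big)^{1/3}=C(w/r)^\gamma.\qquad∎
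$$

**Proposition 5.2.** *There is a measure $\nu$, equal to $f$ in $\Omega$, such that $|\nu|(\mathbb R^n)\le2\|f\|_{L^1}$ and*
$$
\iint j\,[\varphi]=\int\varphi\,d\nu\qquad\text{for all Lipschitz }\varphi. \tag{5.4}
$$
*The fields $R_\delta\ddot q$ are bounded in $L^1$, and each of their weak\* limit points is admissible in (2.4).*

*Proof.* For $\varphi\in C_c^\infty(\mathbb R^n)$, let $z$ minimize $\iint\ddot\kappa|\mathcal G_\delta z|^2$ over $\varphi+\mathbb U_{\delta,0}$. Truncation shows that $|z|\le\|\varphi\|_\infty$. Testing the equation for $z$ with $u$ gives $\iint j[z]=0$. Hence
$$
\Big|\iint j[\varphi]\Big|=|\ell(\varphi-z)|\le2\|f\|_{L^1}\|\varphi\|_\infty .
$$
This defines $\nu$, supported in $\overline{\Omega_\delta}$, and mollification extends (5.4) to Lipschitz functions. The $L^1$ bound follows from Proposition 5.1. For smooth $\varphi$, Taylor's formula gives
$$
\Big|\int R_\delta\ddot q\cdot\nabla\varphi+\int\varphi\,d\nu\Big|\le C\iint|j|\,|x-y|^2\to0, \tag{5.5}
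$$
which proves the last claim. ∎

## 6 Slab potentials and a lower estimate

We first compare an arbitrary set in a slab with a periodic wire, at unit scale. Let $S=\{0<x_1<L\}$, let $N_r$ be the $r$-neighbourhood of $\partial S$, and let $h$ be the truncation of $x_1/L$ to $[0,1]$. The three estimates below will control, respectively, the flux inside the slab, the flux through its faces, and the flux through the poor conductor.

**Proposition 6.1.** *Given $R,M\ge1$ and $\eta\in(0,1)$, there are $L>8R$ and $C_*$ with the following property. Let $E\subset\mathbb R^n$ be bounded and measurable, with $|E\cap S|\le ML$ and $|E\cap N_{3R}|\le M$. Put $W(x)=\int_{E\cap B(x,R)}|x-y|^2\rho\,dy$. Then there is a Lipschitz function $\phi$ on $S$ such that $0\le h+\phi\le1$ and*

1. $L\,\mathcal E_{E\cap S}(h+\phi)\le K^*(|E\cap S|/L)^p+\eta$;
2. $\int_{E\cap S\cap N_{2R}}(|\phi|+1/L)^2\,W\le\eta$;
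3. $\int_S\phi^2+\mathcal E_S(\phi)\le C_*$.

*Proof.* We shall choose $\eta_1$, then $L$, and then $\eta_2$, all independently of $E$. We may assume $|E\cap S|>0$.

Tile $\mathbb R^{n-1}$ by cubes $Q$ of side $4R$. The boxes $(-2R,2R)\times Q$ and $(L-2R,L+2R)\times Q$ tile $N_{2R}$. Let $H_1$ be the union of those boxes whose $R$-neighbourhood meets $E$ in measure greater than $\eta_1$. Then $|H_1|\le CR^nM/\eta_1$. On the other boxes, comparison with a ball of measure $\eta_1$ gives $W\le C\eta_1^{(2-2s)/n}$. Since $|\phi|\le1$, we can fix $\eta_1$ so that these boxes contribute at most $\eta/2$ to the integral in point 2.

Let $H_2$ be the union of the columns $(0,L)\times Q$ meeting $E$ in measure greater than $\eta_2$. On $S$ put $\xi=(1-\operatorname{dist}(\cdot,H_2))_+$, with $\xi=0$ if $H_2$ is empty, and let $H_3=\{\xi>0\}$. There is $\eta_3\in(0,1]$, depending only on $n,R,M,L,\eta_2$, such that $\eta_3|H_3|\le1$. Define
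$$
\theta=\max\{\mathbf 1_{E\cup H_1},\ \eta_3\mathbf 1_{H_3}\}\quad\text{on }S,
$$
and extend it by reflections to a wire of period $2L$. Its cross-section is at most $(|E\cap S|+|H_1|+1)/L$. For large $L$, independently of $\eta_2$, there is therefore an admissible $\Psi$ with energy per unit length at most $K^*(|E\cap S|/L)^p+\eta/2$.

By convexity we may replace $\Psi$ with its odd part in $x_1$. Then $\Psi$ is odd about $x_1=0$, the function $\Psi-L$ is odd about $x_1=L$, and
$$
L\int_S\int_{\mathbb R^n}\theta(x)\theta(y)[\Psi/L]^2\rho\le K^*(|E\cap S|/L)^p+\eta/2. \tag{6.1}
$$
Let $\psi$ be the truncation of $\Psi/L$ to $[0,1]$, and set $\phi=\xi(\psi-h)$.

On each box of $H_1$ we have $\theta=1$. The mean of $\Psi/L$ on it is $0$ or $1$, and $h$ differs from that mean by at most $2R/L$. Moreover $W\le CR^{2-2s}$. By (3.1) and (6.1), the set $H_1$ contributes at most $C(R,M)/L$ to the integral in point 2. We fix $L$ so that this is also at most $\eta/2$.

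Next, $h+\phi=\xi\psi+(1-\xi)h$, and so
$$
|[h+\phi]|\le|[\psi]|+2\min\{1,|x-y|\},
$$
with the last term absent when both ends lie in $H_2$. The function $\min\{1,|z|^2\}\rho(z)$ is integrable, and $(E\cap S)\setminus H_2$ has measure at most $C(r)\eta_2$ in every ball of radius $r$. Hence
$$
\sup_x\int_{(E\cap S)\setminus H_2}\min\{1,|x-y|^2\}\rho\,dy\to0\qquad\text{as }\eta_2\to0,
$$
uniformly in $E$. As $|E\cap S|\le ML$, point 1 follows from (6.1) for small $\eta_2$.

Finally, $|\phi|\le\mathbf 1_{H_3}$, and (3.3) gives $\mathcal E_S(\phi)\le C\mathcal E_{H_3}(\psi)+C|H_3|$. By (6.1), $\mathcal E_{H_3}(\psi)\le\eta_3^{-2}(K^*M^p+1)$. This proves point 3. ∎

We return to the designs of section 5 and pass to a subsequence along which
$$
R_\delta\ddot q\overset{*}{\rightharpoonup}\sigma,\qquad V^{-1}\mathbf 1_E\overset{*}{\rightharpoonup}\mu,\qquad V^pg\overset{*}{\rightharpoonup}\lambda. \tag{6.2}
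$$
Let $e$ be a unit vector and let $\zeta\in C_c^\infty(\mathbb R^n;[0,1])$. Push the measure $\zeta\,e\cdot\sigma$ forward by $x\mapsto e\cdot x$. The derivative of the resulting measure on $\mathbb R$ is the push-forward of $\operatorname{div}(\zeta\sigma)$. It therefore has a compactly supported density $F\in BV(\mathbb R)$, with
$$
\|F\|_\infty\le|F'|(\mathbb R)\le\int|\nabla\zeta|\,d|\sigma|+\int\zeta\,d|\operatorname{div}\sigma|. \tag{6.3}
$$

**Proposition 6.2.** *With $U=\operatorname{supp}\zeta$,*
$$
\int_{\mathbb R}|F|^\alpha\,dt\le\big(K^*\lambda(U)\big)^{\alpha/2}\mu(U)^{1-\alpha/2}.
$$

*Proof.* Assume $e=e_1$.

*Localization.* Replace $j$ by $\min\{\zeta(x),\zeta(y)\}j$ and $E$ by $E\cap U$, and redefine $g$ and $j_0$ accordingly. The bounds in (5.1) and Proposition 5.1 persist. Since $U$ is compact,
$$
\limsup V^p\int g\le\lambda(U),\qquad\limsup|E|/V\le\mu(U). \tag{6.4}
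$$
By (3.3) and Proposition 5.1, identity (5.4) holds with new measures $\nu$. They are supported in $U$, have total mass zero, and have uniformly bounded variation. As in (5.5), they converge weakly\* to $\operatorname{div}(\zeta\sigma)$. Thus the functions $F_V(t)=\nu(\{x_1\le t\})$ are supported in a fixed bounded interval, are bounded in $BV$, and converge to $F$ in $L^1$.

*Choice of slabs.* Fix $R,M,\eta$, and take $L$ from Proposition 6.1. Let $S_t=\{t<x_1<t+Lw\}$, and let $N^t$ be the $3Rw$-neighbourhood of $\partial S_t$. Define
$$
A(t)=\frac{|E\cap S_t|}{Lw^n},\quad D(t)=\frac{w^{n-2s}}L\int_{S_t}g,\quad A_0(t)=\frac{|E\cap N^t|}{w^n},\quad D_0(t)=w^{n-2s}\int_{N^t}g .
$$
Fubini's theorem gives
$$
\int A=|E|/V,\qquad\int D=V^p\int g,\qquad\int(A_0+D_0)\le CR. \tag{6.5}
$$
Outside a set of $t$ of measure at most $CR/M$, we have $A(t),A_0(t)\le M$. For such $t$, apply Proposition 6.1 to $(E-te_1)/w$. Let $h_t,\phi_t$ be the resulting functions in the original variables, and put $\chi_t=\min\{1,\operatorname{dist}(\cdot,S_t^c)/w\}$. We extend $\phi_t$ by zero. Energies in the original variables are $w^{n-2s}$ times those at unit scale.

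*Testing the flux.* The Lipschitz function $v=h_t+\chi_t\phi_t$ takes values in $[0,1]$. It equals $0$ to the left of $S_t$ and $1$ to the right. By (5.4),
$$
|F_V(t)|\le|\nu|(S_t)+\Big|\iint j\,[v]\Big| .
$$
Outside $E\times E$ we write $[v]=[h_t]+[\chi_t\phi_t]$. Point 3 of Proposition 6.1, (3.3) and (5.1) give, uniformly in $t$,
$$
\Big|\iint j_0[\chi_t\phi_t]\Big|\le\Big(CC_*w^{n-2s}\iint j_0^2/\rho\Big)^{1/2}\to0 .
$$
On $E\times E$ we use (3.3). With $\underline\chi=\min\{\chi_t(x),\chi_t(y)\}$,
$$
[v]=\underline\chi\,[h_t+\phi_t]+\big\{(1-\underline\chi)[h_t]+\phi_t(\bar x)[\chi_t]\big\}.
$$
The first term is supported in $S_t\times S_t$ and is estimated by point 1. The term in braces is bounded by $|[h_t]|+|[\chi_t]|$. On bonds of length at most $Rw$, it vanishes unless $\bar x$ lies in $S_t$ within distance $2Rw$ of $\partial S_t$. It is then at most $(|\phi_t(\bar x)|+1/L)|x-y|/w$, so point 2 applies. Using Cauchy–Schwarz, we conclude that
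$$
|F_V|\le\big(D(K^*A^p+\eta)\big)^{1/2}+2(\eta D_0)^{1/2}+\iint_{\mathcal B_R}|j|\big(|[h_t]|+|[\chi_t]|\big)+|\nu|(S_t)+o(1).
$$

*Integration in $t$.* We have $\int(|[h_t]|+|[\chi_t]|)\,dt\le3|x-y|$ and $\int|\nu|(S_t)\,dt\le CLw$. On the exceptional set we use $|F_V|\le C$. By (6.5) and Proposition 5.1, the remainder $r_V=(|F_V|-(K^*DA^p)^{1/2})_+$ satisfies
$$
\limsup\int r_V\le C\big((\eta R)^{1/2}+R/M+R^{-\gamma}\big),
$$
with $C$ independent of $R,M,\eta$. Since $p\alpha/2=1-\alpha/2$, Hölder's inequality gives
$$
\int|F_V|^\alpha\le\Big(K^*\int D\Big)^{\alpha/2}\Big(\int A\Big)^{1-\alpha/2}+C\Big(\int r_V\Big)^\alpha .
$$
Pass to the limit using (6.4) and (6.5). Then let $\eta\to0$, $M\to\infty$ and $R\to\infty$, in this order. ∎

The next step is a blow-up argument. For the standard facts on densities and tangent measures used in it, see [2, Chapter 2].

**Proposition 6.3.** *The limit is rectifiable, $\sigma=\vartheta\tau\,\mathcal H^1|_\Sigma$. If $\lambda_\Sigma$ and $\mu_\Sigma$ are the densities of the absolutely continuous parts of $\lambda$ and $\mu$ with respect to $\mathcal H^1|_\Sigma$, then*
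$$
\vartheta^\alpha\le(K^*\lambda_\Sigma)^{\alpha/2}\mu_\Sigma^{1-\alpha/2}\qquad\mathcal H^1\text{-a.e. on }\Sigma. \tag{6.6}
$$

*Proof.* For $|\sigma|$-almost every $x$ the following hold:

- $x$ is a Lebesgue point of $\tau=d\sigma/d|\sigma|$;
- $(\lambda+\mu+|\operatorname{div}\sigma|)(B(x,r))\le C_x|\sigma|(B(x,r))$ for small $r$;
- $|\sigma|(B(x,2r))\le2^{n+1}|\sigma|(B(x,r))$ along some sequence $r\to0$.

The last property follows from $\liminf_{r\to0}r^{-n}|\sigma|(B(x,r))>0$. For such $r$, put $m=|\sigma|(B(x,r))$ and $e=\tau(x)$. Take $\zeta$ equal to $1$ on $B(x,r)$ and supported in $B(x,2r)$, with $|\nabla\zeta|\le2/r$. For small $r$ we have $\int F\ge m/2$, while (6.3) gives $\|F\|_\infty\le C_xm/r$. By Proposition 6.2,
$$
c_x(m/r)^{\alpha-1}m\le\int|F|^\alpha\le C_xm .
$$
Since $\alpha<1$, the ratio $m/r$ is bounded away from zero. Thus $|\sigma|$ is concentrated on the set where its upper $1$-density is positive. This set has $\sigma$-finite $\mathcal H^1$ measure, and Proposition 2.1(3) gives rectifiability.

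For $\mathcal H^1$-almost every $x\in\Sigma$, the measures $r^{-1}\sigma(x+r\,\cdot)$ converge to $\vartheta(x)\tau(x)\mathcal H^1|_{\mathbb R\tau(x)}$. Also $\lambda(B(x,r))/(2r)\to\lambda_\Sigma(x)$, and likewise for $\mu$. Take $e=\tau(x)$ and $\zeta=\zeta_0((\cdot-x)/r)$, with $\zeta_0$ supported in the open unit ball. The functions $t\mapsto F(e\cdot x+rt)$ are bounded in $BV$ by (6.3), so they converge in $L^1$ to $\vartheta(x)\zeta_0(te)$. Proposition 6.2 yields
$$
\vartheta(x)^\alpha\int\zeta_0(te)^\alpha dt\le2\big(K^*\lambda_\Sigma(x)\big)^{\alpha/2}\mu_\Sigma(x)^{1-\alpha/2}.
$$
Letting $\zeta_0$ increase to the indicator of the unit ball proves (6.6). ∎

Combining the two estimates gives the main result.

**Theorem 6.4.** *Let $0<s<1$ and $n+2s>3$, and assume (2.3). Then*
$$
\lim c_\delta V^p\,d^*=\frac{(b^*)^{2/\alpha}}{2K^*}\in(0,\infty),\qquad p=\frac{n+1-2s}{n-1},\quad\alpha=\frac{n-1}{n-s}.
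$$
*Moreover, let $E$ be admissible designs in (2.2) with $d(E)/d^*\to1$, and let $\ddot q$ be their fluxes. Then $(R_\delta\ddot q,\,V^{-1}\mathbf 1_E)$ is bounded in $L^1$. For each weak\* limit point $(\sigma,\mu)$, the flux $\sigma=\vartheta\tau\,\mathcal H^1|_\Sigma$ solves the branched transport problem (2.4), and*
$$
\mu=\frac{\vartheta^\alpha}{b^*}\,\mathcal H^1|_\Sigma .
$$

*Proof.* By Proposition 4.2, such designs satisfy $\Lambda d(E)\le C$. Take any subsequence along which (6.2) holds and $\Lambda d(E)$ converges, say to $d_0$. Then $\lambda(\mathbb R^n)\le2d_0$ by (5.1), and $\mu(\mathbb R^n)\le1$. Propositions 5.2, 6.3 and 4.2, with Hölder's inequality, give
$$
b^*\le M_\alpha(\sigma)\le\Big(K^*\int_\Sigma\lambda_\Sigma\,d\mathcal H^1\Big)^{\alpha/2}\Big(\int_\Sigma\mu_\Sigma\,d\mathcal H^1\Big)^{1-\alpha/2}\le(2K^*d_0)^{\alpha/2}\le b^* .
$$
Equality therefore holds throughout. This identifies $d_0$ and shows that $\sigma$ is optimal. Since $f\ne0$, we have $\sigma\neq0$ and $b^*>0$. It follows that $\int_\Sigma\mu_\Sigma\,d\mathcal H^1=1$, so $\mu$ has no singular part. Equality in Hölder's inequality makes $\lambda_\Sigma$ proportional to $\mu_\Sigma$. Equality in (6.6) then makes $\mu_\Sigma$ proportional to $\vartheta^\alpha$. ∎

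If the effective radius $r$ of a branch is defined through its limiting cross-section, the theorem says that the branch carries a flux proportional to $r^{n-s}$. Where two branches merge, the radii obey
$$
r_0^{\,n-s}=r_1^{\,n-s}+r_2^{\,n-s}.
$$
In three dimensions this interpolates between conservation of area, as $s\to1$, and Murray's cubic law, as $s\to0$.

We close with the role of the hypotheses, for a fixed horizon. If intermediate conductivities are allowed, spreading the material evenly gives a value at most $C/V$, which is of smaller order than $V^{-p}$. Under arithmetic averaging, fine mixtures of two materials achieve the same bound, by the argument of Proposition 4.1. The contrast scale in (2.3) cannot be enlarged: since $d^*\le d(\emptyset)\le C/\varepsilon$, the asymptotic formula fails when $\varepsilon/\Lambda$ is a large constant.

The condition $n+2s>3$ is also necessary. If $n=2$ and $s\le1/2$, the truncated conductances $K_r$ of a solid strip, attained by $\Psi=x_1$, tend to infinity. The proof of Proposition 4.2 then gives $\Lambda d^*\to0$. We have not determined the limit in that range, nor whether the supremum $K^*$ is attained by the solid round cylinder.

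## References

[1] G. Allaire, *Shape Optimization by the Homogenization Method*, Springer, 2002.

[2] L. Ambrosio, N. Fusco, D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[3] L. Ambrosio, B. Kirchheim, Currents in metric spaces, *Acta Math.* 185 (2000).

[4] F. Andrés, J. Muñoz, Nonlocal optimal design: a new perspective about the approximation of solutions in optimal design, *J. Math. Anal. Appl.* 429 (2015).

[5] M. Bernot, V. Caselles, J.-M. Morel, *Optimal Transportation Networks*, Lecture Notes in Mathematics 1955, Springer, 2009.

[6] L. Boccardo, T. Gallouët, Non-linear elliptic and parabolic equations involving measure data, *J. Funct. Anal.* 87 (1989).

[7] S. Bohn, M. O. Magnasco, Structure, scaling, and phase transition in the optimal transport network, *Phys. Rev. Lett.* 98 (2007).

[8] G. Bouchitté, G. Buttazzo, Characterization of optimal shapes and masses through Monge–Kantorovich equation, *J. Eur. Math. Soc.* 3 (2001).

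[9] A. Braides, A. Pinamonti, M. Solci, Dimension reduction of fractional Sobolev seminorms on thin domains, arXiv:2603.13968.

[10] S. Conti, M. Goldman, F. Otto, S. Serfaty, A branched transport limit of the Ginzburg–Landau functional, arXiv:1704.02764.

[11] A. Evgrafov, Free-material optimization in a peridynamic world, arXiv:2610.19776.

[12] A. Evgrafov, J. C. Bellido, Non-local control in the conduction coefficients: well posedness and convergence to the local limit, arXiv:1905.01931.

[13] A. Evgrafov, J. C. Bellido, The nonlocal Kelvin principle and the dual approach to nonlocal control in the conduction coefficients, arXiv:2106.06031.

[14] A. Evgrafov, J. C. Bellido, Nonlocal basis pursuit: nonlocal optimal design of conductive domains in the vanishing material limit, arXiv:2107.12994.

[15] E. N. Gilbert, Minimum cost communication networks, *Bell System Tech. J.* 46 (1967).

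[16] A. Marchese, B. Wirth, Approximation of rectifiable 1-currents and weak-\* relaxation of the $h$-mass, arXiv:1810.08400.

[17] W. McLean, *Strongly Elliptic Systems and Boundary Integral Equations*, Cambridge University Press, 2000.

[18] A. Monteil, Uniform estimates for a Modica–Mortola type approximation of branched transportation, *ESAIM Control Optim. Calc. Var.* 23 (2017).

[19] E. Oudet, F. Santambrogio, A Modica–Mortola approximation for branched transport and applications, *Arch. Ration. Mech. Anal.* 201 (2011).

[20] S. A. Silling, Reformulation of elasticity theory for discontinuities and long-range forces, *J. Mech. Phys. Solids* 48 (2000).

[21] Q. Xia, Optimal paths related to transport problems, *Commun. Contemp. Math.* 5 (2003).
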